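# Relaxation Automata for Time Window Temporal Logic with Negation and Nesting

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the words that satisfy a formula of time window temporal logic (TWTL) for some choice of its deadlines. The known translation of this language to an automaton requires that only atomic propositions be negated and that no time window contain a disjunction. We remove both restrictions. If deadlines are chosen independently, every formula of size $n$ has a nondeterministic automaton with at most $3^n+1$ states. Here $n$ ignores the deadlines and counts the other time constants in unary. Exponential size is necessary. Deterministic automata need doubly exponential size even for the restricted formulae, which corrects the published bound.

If relaxations must be *feasible*, meaning that each window is at least as long as the time bound of its body, a deadline-independent automaton still exists for a class that includes the restricted formulae and all formulae of window depth two. At depth three, regularity fails and synthesis is undecidable.

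For independently chosen deadlines, we also bound the length of an optimal plan without reference to the deadlines. For a fixed formula with no negation operator inside a window, we find such a plan in polynomial time. The exponent is optimal up to a constant factor under the Exponential Time Hypothesis.

## I. Introduction

Temporal logics with explicit time bounds are a standard way to specify robotic missions. Time window temporal logic, developed by Vasile, Aksaray and Belta [1], builds specifications from durations, time windows and sequential composition. Typical requirements are:

- within 20 time units, service $A$ or $B$, and then reach $C$ within 5 time units;
- within 9 time units, either leave $A$ early or complete a timed service at $B$;
- complete a delivery without performing a given sequence of tasks in the first 10 time units.

When such a mission cannot be completed on time, its deadlines may be relaxed. The main theorem of [1] (Thm. VII.1; we use the numbering of the arXiv version) states that a single deterministic automaton accepts the words satisfying some relaxation. This automaton is independent of the deadlines and has singly exponential size. The translation assumes atomic negation, unambiguous subformulae, and windows without disjunctions. The direct formalizations of the three requirements above violate these assumptions.

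Relaxation automata have since been used in sampling-based planning [2], decentralized planning [3], and planning with user preferences [4]. Other work treats fixed deadlines by rewriting [5], robustness measures [6], or mixed-integer programming [7]. We know of no extension of the relaxation theorem to the whole syntax, and of no lower bounds for it.

The theorem also needs a correction. The automaton of [1] restarts a task after a failed attempt, and so it can miss an overlapping attempt that succeeds (Sec. VIII). We show that no deterministic construction can repair this within the stated size. Nondeterminism does repair it, and causes no difficulty when one searches for a path in a transition system.

The contributions of this paper are:

1. a deadline-independent translation of **every** TWTL formula, for independently chosen deadlines (Thm. VI.2);
2. exponential and doubly exponential lower bounds for nondeterministic and deterministic automata, which match the upper bounds and hold within the class treated in [1] (Thm. VI.4);
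3. a translation under the feasibility condition of [1] for a larger class, including all formulae of window depth two, together with non-regularity and undecidability at depth three (Thms. VI.5 and VI.6);
4. for independently chosen deadlines, a deadline-independent bound on optimal plans for every formula (Thm. VII.1), and a polynomial algorithm for each fixed formula without negation operators inside windows, with a conditional lower bound on its exponent (Thms. VII.2 and VII.3).

Several of our tools are known. The hold, product and concatenation constructions adapt those of [1]. Transducers that output truth values are in the spirit of temporal testers [8]. Lower bounds based on families of sets are classical [9], [10]. Cycle removal is used to bound parameters in parametric LTL [11]. Our clique reduction follows the idea of grid tiling with inequalities [12].

## II. Preliminaries

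Let $AP$ be a finite set of propositions and let $\Sigma=2^{AP}$. For a word $w=w_0\cdots w_{N-1}$, write $w_{i,j}=w_i\cdots w_j$. Vectors are compared componentwise.

A *literal* $p$ is an element of $AP\cup\{\top\}$ or its negation. TWTL formulae are given by

$$\phi::=H^dp\mid\neg\phi\mid\phi\wedge\phi\mid\phi\vee\phi\mid\phi\cdot\phi\mid[\phi]^{[a,b]},$$

with integers $d\ge0$ and $0\le a\le b$. We abbreviate $H^0p$ to $p$. From now on, "negation" means the operator $\neg\phi$. Negative literals are always allowed.

We use the formal semantics of [1, Sec. III]. For a word $w$ of length $N\ge1$, the Boolean operators have their usual meaning, and:

- $w\models H^dp$ iff $N>d$ and $w_0,\dots,w_d$ all satisfy $p$.
- $w\models\phi_1\cdot\phi_2$ iff there is a least $k$ with $w_{0,k}\models\phi_1$, this $k$ is less than $N-1$, and $w_{k+1,N-1}\models\phi_2$. We call $k$ the *first match* of $\phi_1$.
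- $w\models[\psi]^{[a,b]}$ iff $N>b$ and $w_{t,b}\models\psi$ for some *witness* $t$ with $a\le t\le b$.

The language $\mathcal L(\phi)$ consists of the finite words that have a prefix $u\models\phi$.

The *time bound* $\|\phi\|$ is $d$ for a hold, the maximum over the operands for a Boolean operator, $\|\phi_1\|+\|\phi_2\|+1$ for a concatenation, and $b$ for $[\psi]^{[a,b]}$.

A *window* is a node $v=[\psi]^{[a_v,b_v]}$ of the syntax tree. Its *body* is $\psi$ and its *deadline* is $b_v$. The number of windows is denoted by $m$. The *depth* of a formula is the largest number of windows on one branch.

**Definition II.1 (Size).** The size $n(\phi)$ is the number of nodes of $\phi$, plus the sum of all hold durations $d$, plus the sum of all $a_v$. Deadlines are not counted.

**Definition II.2 (Rigid formula).** A formula is *rigid* if it contains neither disjunction nor negation. It has *rigid bodies* if the body of every window is rigid.

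Every input of the translation algorithm of [1] has rigid bodies.

A *transition system* is a tuple $\mathcal T=(S,s_0,\Delta,h)$, where $S$ is finite, $\Delta\subseteq S\times S$, and $h:S\to\Sigma$. Every state has a successor. A *path* starts at $s_0$, and its output is the sequence of its labels.

## III. Temporal Relaxation

**Definition III.1.** A *deadline vector* is an integer vector $x$, indexed by the windows, with $x_v\ge a_v$. The formula $\phi\langle x\rangle$ is obtained by replacing each $b_v$ with $x_v$. Its *temporal relaxation* is $\max_v(x_v-b_v)$.

Thus $\phi\langle x\rangle$ is the formula written $\phi(\tau)$ in [1], with $\tau=x-b$. That paper also couples nested deadlines through the inequalities illustrated in its Remark IV.1.

**Definition III.2 (Feasibility).** The vector $x$ is *feasible* if $x_v-a_v\ge\|\psi\langle x\rangle\|$ for every window $v$ with body $\psi$.

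We study both resulting languages:

$$\mathcal L_\infty(\phi)=\bigcup_x\mathcal L(\phi\langle x\rangle),\qquad \mathcal L^{\rm f}_\infty(\phi)=\bigcup_{x\text{ feasible}}\mathcal L(\phi\langle x\rangle).$$

They coincide on the inputs of [1], by Thm. VI.5(a).

Taking equality in Def. III.2 from the leaves upward gives the least feasible vector $\mu$. By induction, $\|\psi\langle\mu\rangle\|\le n(\psi)$ for every subformula $\psi$.

**Remark III.1.** Increasing a deadline can destroy satisfaction, because it postpones the next task. For example, $\{A\}\{B\}\emptyset$ satisfies $[A]^{[0,0]}\cdot B$ but not $[A]^{[0,1]}\cdot B$. We therefore do not use the monotonicity statement [1, Prop. VI.4].

## IV. Problem Formulation

**Problem IV.1 (Translation).** Given $\phi$, construct a finite automaton for $\mathcal L_\infty(\phi)$, or for $\mathcal L_\infty^{\rm f}(\phi)$, without using the deadlines of $\phi$.

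**Problem IV.2 (Synthesis).** Given $\mathcal T$ and a formula $\phi$ with $m\ge1$, find a deadline vector $x$ and a path with output in $\mathcal L(\phi\langle x\rangle)$ such that $\max_v(x_v-b_v)$ is minimal, or report that none exists.

### A. Overview of the solution

The language $\mathcal L_\infty(\neg\phi)$ is not the complement of $\mathcal L_\infty(\phi)$. We therefore carry more information through the induction: the truth values of a formula on all prefixes of a word, under one common deadline vector. Negation then flips these values.

The remaining difficulty is to certify that a window is false, since this concerns all possible witnesses. For translation it can be avoided, because a window that fails has the same truth values as one whose deadline lies beyond the word. That substitution increases the relaxation, so synthesis requires further arguments.

## V. Properties of TWTL

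**Definition V.1 (Stream).** The *stream* of $\psi$ on a word $w$ of length $N$ is the word $\beta\in\{0,1\}^N$ with $\beta_j=1$ iff $w_{0,j}\models\psi$.

The following facts restate the semantics.

- Boolean operators act on streams pointwise.
- If $\phi_1$ first matches at $k<N-1$, the stream of $\phi_1\cdot\phi_2$ is $0^{k+1}$ followed by the stream of $\phi_2$ on $w_{k+1,N-1}$. Otherwise it is $0^N$.
- A window with deadline $x_v\ge N$ is called *pending*. If $x_v<N$, it is called *successful* when it has a witness, and *failed* otherwise. A successful window has stream $0^{x_v}1^{N-x_v}$. Pending and failed windows have stream $0^N$.

**Proposition V.1.**

(a) If $\psi$ has no negation and $w\models\psi$, then $wu\models\psi$ for every $u\in\Sigma^*$.

(b) If $\psi$ is rigid and $w\models\psi\langle x\rangle$, then $x$ is feasible and the first match is at position $\|\psi\langle x\rangle\|$.

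*Proof.* Both parts are proved by structural induction.

For (a), holds and windows inspect a fixed prefix, and $\wedge$ and $\vee$ preserve the property. In a concatenation, extending the word leaves the first match of the left operand unchanged and extends the word read by the right operand.

For (b), the case of a hold is immediate. By (a), a conjunction first matches at the later of the first matches of its operands. In a concatenation, the lengths of the two shortest matching words add. A successful window $v$ first matches at $x_v$. Its body holds on a word of length at most $x_v-a_v+1$, so by induction the body is feasible and has time bound at most $x_v-a_v$. ∎

By (b), all minimal satisfying words of a rigid formula have the same length. They therefore form an unambiguous language in the sense of [1].

## VI. Automata Construction

### A. Annotation

A *monitor* is a finite nondeterministic transducer with one initial state and no acceptance condition. A transition

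$$q\xrightarrow{\sigma/\beta,\;C}q'$$

reads $\sigma\in\Sigma$, outputs a bit $\beta$, and *ticks* the windows in the set $C$. A run $\rho$ determines a deadline vector $x^\rho$ by

$$x^\rho_v=\max\{a_v,\ \text{number of transitions of }\rho\text{ that tick }v\}.$$

An *annotated automaton* is a nondeterministic finite automaton (NFA) whose transitions carry such sets $C$.

### B. Operators

We define a monitor $M_\phi$ recursively. The names *yes* and *no* denote fresh states that loop on every letter, tick nothing, and output 1 and 0 respectively.

*1) Hold.* The monitor for $H^dp$ has states $0,\dots,d$, *yes* and *no*, and starts in 0. On a letter satisfying $p$, a state $i<d$ moves to $i+1$ with output 0, and state $d$ moves to *yes* with output 1. On other letters, these states move to *no* with output 0. Nothing is ticked.

*2) Negation.* Flip every output.

*3) Conjunction and disjunction.* Take the synchronous product, combine the outputs with the connective, and take the union of the tick sets.

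*4) Concatenation.* Take the disjoint union of $M_{\phi_1}$ and $M_{\phi_2}$, starting in the former. Redirect each transition of $M_{\phi_1}$ with output 1 to the initial state of $M_{\phi_2}$, and change its output to 0.

*5) Within.* For $v=[\psi]^{[a,b]}$, take the states of $M_\psi$ together with $z_0,\dots,z_{a+1}$, *yes* and *no*. The initial state is $z_0$. Besides the loops on *yes* and *no*, there are four kinds of transitions.

- **Wait.** For all $i$ and $\sigma$, include $z_i\xrightarrow{\sigma/0,\;\{v\}}z_{\min(i+1,a+1)}$.
- **Simulate.** For each transition $q\xrightarrow{\sigma/\beta,\;C}q'$ of $M_\psi$, include $q\xrightarrow{\sigma/0,\;C\cup\{v\}}q'$. If $\beta=1$, also include $q\xrightarrow{\sigma/1,\;C}\mathit{yes}$.
- **Start.** Give $z_a$ and $z_{a+1}$ a copy of each Simulate transition that leaves the initial state of $M_\psi$.
- **Fail.** For each transition of $M_\psi$ that leaves its initial state with label $\sigma/0,C$, include $z_a\xrightarrow{\sigma/0,\;C}\mathit{no}$.

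Finally, obtain $\mathcal A_\phi$ from $M_\phi$ by redirecting all transitions with output 1 to a new state. This state is the only accepting one, and it loops on every letter without ticks.

### C. Correctness

**Proposition VI.1.** Let $w$ be a nonempty word.

(i) Every run $\rho$ of $M_\phi$ on $w$ outputs the stream of $\phi\langle x^\rho\rangle$.

(ii) For every $x$, some run $\rho$ on $w$ outputs the stream of $\phi\langle x\rangle$.

(iii) If no negation occurs inside a window, the run in (ii) can be chosen with $x^\rho\le x$.

*Proof.* We use structural induction. Holds and negations are immediate.

The operands of a binary operator have disjoint sets of windows, so their vectors can be chosen and combined independently. This settles $\wedge$ and $\vee$.

For a concatenation, a run enters $M_{\phi_2}$ exactly when the simulated run of $M_{\phi_1}$ first outputs 1. Applying (i) to the two parts of the run gives (i). For (ii) and (iii), split $w$ after the first match of $\phi_1\langle x\rangle$ and apply the hypothesis to the two parts. If there is no match, apply it to $\phi_1$ on all of $w$. When $M_{\phi_2}$ reads no letter, its windows receive the values $a_v\le x_v$ and do not affect the stream.

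Now let $\phi$ be a window $v=[\psi]^{[a,b]}$, and let $N=|w|$. For (i) there are three cases.

- The run enters *yes* at position $k$. It has ticked $v$ exactly $k$ times and $k\ge a$, so $x_v^\rho=k$. It has simulated a run of $M_\psi$ on some $w_{t,k}$ with $t\ge a$. That run has last output 1 and the same ticks of the inner windows. By induction, $w_{t,k}\models\psi\langle x^\rho\rangle$. The output $0^k1^{N-k}$ is therefore correct.
- The run enters *no*. This happens at position $a$, so $x^\rho_v=a$. By induction, $w_{a,a}\not\models\psi\langle x^\rho\rangle$. Since $a$ is the only possible witness, the output $0^N$ is correct.
- The run enters neither state. Then $x^\rho_v\ge N$, so the window is pending and the output $0^N$ is correct.

For (ii) and (iii), consider the status of $v$ under $x$.

- If $v$ is pending, wait throughout. This ticks $v$ exactly $N\le x_v$ times and ticks nothing else.
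- If $v$ is successful with witness $t$, wait for $t$ letters. Then simulate the run on $w_{t,x_v}$ given by the hypothesis, and enter *yes* on its last letter. This ticks $v$ exactly $x_v$ times.
- If $v$ is failed, waiting throughout proves (ii). In (iii), the body has no negation. Since $w_{a,x_v}\not\models\psi\langle x\rangle$, Prop. V.1(a) gives $w_{a,a}\not\models\psi\langle x\rangle$. The hypothesis supplies a one-letter run with output 0 whose vector is at most $x$ on the inner windows. Wait for $a$ letters and take the corresponding Fail transition. ∎

**Theorem VI.2.** Let $\phi$ be any TWTL formula of size $n$. The automaton $\mathcal A_\phi$ does not depend on the deadlines, has at most $3^n+1$ states, and has the following properties.

(a) It accepts $\mathcal L_\infty(\phi)$.

(b) If $\rho$ is an accepting run on $w$, then $w\in\mathcal L(\phi\langle x^\rho\rangle)$.

(c) If no negation occurs inside a window and $w\in\mathcal L(\phi\langle x\rangle)$, then some accepting run on $w$ has $x^\rho\le x$.

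*Proof.* Accepting runs on $w$ correspond to runs of $M_\phi$ with output $0\cdots01$ on a prefix of $w$. Hence Prop. VI.1(i) gives (b) and one inclusion in (a). Applying (ii) and (iii) to the shortest prefix satisfying $\phi\langle x\rangle$ gives the other inclusion and (c).

We show that $M_\phi$ has at most $3^{n(\phi)}$ states. A hold has $d+3\le3^{d+1}$ states. Negation preserves the number of states. Binary operators add or multiply the numbers of states of their operands. A window whose body has size $n'$ has at most $3^{n'}+a+4\le3^{n'+a+1}$ states. ∎

The hypothesis in (c) cannot be dropped, whatever construction is used.

**Proposition VI.3.** There is a formula for which no annotated automaton satisfies both (b) and the conclusion of (c).

*Proof.* Consider the formula whose relaxations are

$$\neg\big[p\wedge\neg([\top]^{[0,x]}\cdot r)\big]^{[0,y]}\wedge[f]^{[0,z]},$$

and the words $w=\{p\}^i\{r\}^j\{f\}$ with $i\ge1$. Because of $f$, no proper prefix of $w$ satisfies a relaxation.

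Suppose that $w$ satisfies a relaxation with $y<|w|$. The negated window must then fail. Thus, for each position $t\le y$ carrying $p$, the position $t+x+1$ is at most $y$ and carries $r$. Taking $t=0$ gives $y\ge i$. The condition therefore applies to all $t<i$, which forces $j\ge i$. Conversely, for $i=j$ the vector $(x,y,z)=(i-1,2i-1,2i)$ works.

Given an automaton with both properties, let $i=j$ be its number of states. Some accepting run on $w$ ticks the negated outer window fewer than $|w|$ times. Repeat once a cycle of this run within $\{p\}^i$. The number of ticks remains below the length of the word, but now $i>j$. This contradicts (b). ∎

### D. Complexity

The automaton $\mathcal A_\phi$ has $O(9^n2^m|\Sigma|)$ transitions and can be built in time $2^{O(n+|AP|)}$. The subset construction yields a deterministic finite automaton (DFA) with $2^{2^{O(n)}}$ states. Both orders of growth in $n$ are necessary.

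**Theorem VI.4.** For every $k\ge2$ there is a rigid formula $\phi_k$ of depth two and size $O(k)$ such that every complete DFA for $\mathcal L_\infty(\phi_k)=\mathcal L^{\rm f}_\infty(\phi_k)$ has at least $2^{\binom{k}{\lfloor k/2\rfloor}}$ states, and every NFA has at least $\binom{k}{\lfloor k/2\rfloor}$ states. The same bounds hold for the prefix-minimal words of this language.

*Proof.* Let

$$\theta_i=\big(H^2\top\wedge([\top]^{[0,1]}\cdot r)\big)\cdot p_i,\qquad \phi_k=[\#\wedge\theta_1\wedge\dots\wedge\theta_k]^{[0,3]}.$$

The two relaxed languages agree by Prop. V.1(b).

Suppose that $\theta_i$ starts at position $t$ and its window has deadline $x_i$. For $x_i=0$, it requires $r$ at $t+1$ and $p_i$ at $t+3$. For $x_i\ge1$, it requires $r$ at $t+x_i+1$, immediately followed by $p_i$.

Let $P=\{p_1,\dots,p_k\}$. For a family $\mathcal F$ of $\lfloor k/2\rfloor$-element subsets of $P$, let $w_{\mathcal F}$ be a concatenation of the four-letter blocks $\{\#\}\{r\}\,\emptyset\,Y$, one for each $Y\in\mathcal F$. Let $U\subseteq P$. In the word $w_{\mathcal F}\{r\}U$, only the last $r$ can be immediately followed by some $p_i$. The $x_i$ are independent, and the outer deadline may be placed at the last position. Hence

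$$w_{\mathcal F}\{r\}U\in\mathcal L_\infty(\phi_k)\iff Y\cup U=P\text{ for some }Y\in\mathcal F.$$

If $Y\in\mathcal F\setminus\mathcal F'$, the suffix $\{r\}(P\setminus Y)$ distinguishes $w_{\mathcal F}$ from $w_{\mathcal F'}$. This proves the DFA bound, and the subset construction gives the NFA bound.

Finally, $w_{\mathcal F}\{r\}\emptyset$ is outside the language, so all its prefixes are too. The accepted words used above are therefore prefix-minimal. ∎

### E. Feasible relaxations

Under feasibility, moving an inner deadline beyond the word also moves the enclosing deadlines. The substitution used above is then not always available.

**Definition VI.1.** Let $\mathcal G$ be the least class that contains all formulae of depth at most one and is closed under conjunction, concatenation and the within operator. A formula is *well nested* if the body of each outermost window belongs to $\mathcal G$.

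All formulae of depth at most two are well nested. So are all formulae with rigid bodies, at any depth.

**Theorem VI.5.**

(a) If $\phi$ has rigid bodies, then $\mathcal L^{\rm f}_\infty(\phi)=\mathcal L_\infty(\phi)$, so $\mathcal A_\phi$ accepts it.

(b) If $\phi$ is well nested, a finite automaton for $\mathcal L^{\rm f}_\infty(\phi)$ can be constructed without using the deadlines.

*Proof.* For (a), consider an outermost window $v$ on a word of length $N$. If its stream is nonzero, its vector is feasible by Prop. V.1(b). The zero stream is produced by the feasible vector that uses $\max(\mu_v,N)$ at $v$ and $\mu$ inside $v$. Thus feasibility does not change the set of word–stream pairs of $v$. For Boolean operators and concatenation, this set is determined by the sets of the operands.

For (b), see App. A. ∎

**Theorem VI.6.** There is a negation-free formula of depth three for which $\mathcal L^{\rm f}_\infty(\phi)$ is not regular. Given $\mathcal T$ and a negation-free formula $\phi$ of depth three, it is undecidable whether some path has its output in $\mathcal L^{\rm f}_\infty(\phi)$.

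*Proof.* See App. B. ∎

## VII. Solution

By Thm. VI.2(a), Problem IV.2 has a solution iff an accepting state is reachable in the product of $\mathcal T$ and $\mathcal A_\phi$. This section deals with optimality.

### A. A bound for arbitrary formulae

Prop. VI.3 shows that tick annotations cannot describe the optimal deadlines of every formula. Nevertheless, the search can be confined to a set that does not depend on $b$. Put

$$B=2^{m+1}n(|S|+1).$$

**Theorem VII.1.** Let $\phi$ be any formula of size $n$. Suppose that some path of $\mathcal T$ has its output in $\mathcal L(\phi\langle x\rangle)$. Then there is a deadline vector $x'\le x$ with entries at most $B$, and a path with at most $B$ states whose output satisfies $\phi\langle x'\rangle$. If $\phi$ has rigid bodies and $x$ is feasible, then $x'$ can be chosen feasible.

*Proof.* Take a path whose output $w$, of length $N$, satisfies $\phi\langle x\rangle$.

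*Active nodes.* We assign intervals of positions to some nodes, which we call active. The root receives $[0,N-1]$. A node with interval $[i,j]$ is evaluated on $w_{i,j}$ and is treated as follows, with all positions counted in $w$.

- A Boolean node passes $[i,j]$ to its children.
- If the left operand of a concatenation first matches at $k<j$, the children receive $[i,k]$ and $[k+1,j]$. Otherwise only the left child is active, with interval $[i,j]$.
- A successful window $v$ chooses a witness $t$ and gives its body $[t,i+x_v]$. Other windows have no active descendants. The *span* of a failed window is $[i,i+x_v]$.

Mark the endpoints of all assigned intervals. For each active hold $H^dp$, also mark the first $d+1$ positions of its interval, as far as they exist. For each successful window $v$, mark the first $a_v+1$ positions of its interval. At most $2n$ positions are marked.

*Choice of spans.* Let $y_1\le\dots\le y_\ell$ be the deadlines of the failed active windows. Define

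$$L_r=2n(|S|+1)+\sum_{i\le r}(y_i+1).$$

Let $r\ge0$ be least such that $r=\ell$ or $y_{r+1}\ge L_r$. For $i<r$ we have $y_{i+1}<L_i$, and so $L_{i+1}\le2L_i$. Hence $L_r\le B$.

Mark also the spans of the first $r$ failed windows. Each span begins at a position that was already marked, so there are at most $2n$ maximal unmarked gaps.

*Shortening.* Remove cycles of the path within each gap until that gap has at most $|S|$ positions. The result is a path of length $N'\le L_r$ that keeps every marked position.

For a successful window $v$ starting at $i$, let $x''_v$ be the number of kept positions in $(i,i+x_v]$. Then $a_v\le x''_v\le x_v$. For all other windows, put $x''_v=x_v$.

We claim that the stream of each active node, on its shortened interval and under $x''$, is its old stream restricted to the kept positions. We argue from the leaves upward.

- A hold keeps every letter that it inspects. Boolean operators act pointwise.
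- In a concatenation that splits at $k$, both $k$ and $k+1$ are kept, and $k$ remains the first match. If there was no split, the left stream still has no 1 before its last position.
- A pending window remains pending, because its interval does not grow.
- For a successful window, the witness and the closing position are kept. The witness still has offset at least $a_v$, and the closing position now has offset $x''_v$. By induction, the body still holds between them.
- Each of the first $r$ failed windows keeps its entire span and all its inner deadlines, so it still fails.
- Every other failed window has deadline at least $L_r\ge N'$. It is now pending, and its stream remains zero.

Thus the shortened output satisfies $\phi\langle x''\rangle$. Put $x'_v=\min(x''_v,B)$. This changes no truth value, since a window with deadline at least $N'$ is false on every subword.

*Feasibility.* Suppose that the bodies are rigid and $x$ is feasible. On successful outermost windows, $x''$ is feasible by Prop. V.1(b). On the other outermost windows and their descendants, it equals $x$. Replace the last step by the following: for each outermost $v$ with $x''_v>B$, use $B$ at $v$ and $\mu$ inside $v$. This is feasible because $\mu_v\le n\le B$, and it increases no entry. All remaining entries are at most $B$, since feasibility bounds inner deadlines by outer ones. ∎

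Consequently, every minimal deadline vector that $\mathcal T$ can meet lies in $[0,B]^m$. These vectors can be found by enumerating paths of length at most $B$, without reading $b$. This solves Problem IV.2 for every formula. It also handles any other computable nondecreasing cost, such as the sum of relaxations used in [4].

### B. Control policy synthesis

Define the *overlap* $\omega$ of a formula recursively. It is 0 for a hold and is unchanged by negation. It is the sum over the operands for $\wedge$ and $\vee$, and their maximum for concatenation. For a window, it is one plus the overlap of the body.

**Theorem VII.2.** If no negation occurs inside a window, Problem IV.2 can be solved with

$$2^{O(n^2)}\,|\Delta|\,|S|^{\omega}\log(2|S|)$$

operations, counting arithmetic on deadlines at unit cost.

*Proof.* Two facts follow by induction on the construction in Sec. VI-B. Each transition ticks at most $\omega$ windows. In any run, the transitions that tick a given window are consecutive, because no component monitor is started twice.

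Form a graph with vertices $(s,q,c)$. Here $s\in S$, $q$ is a state of $\mathcal A_\phi$, and $c$ stores the tick counts, in $\{1,\dots,B\}$, of the windows ticked by the last transition. The initial vertex consists of an auxiliary predecessor of $s_0$, the initial state of $\mathcal A_\phi$, and no counts.

A pair $(s,s')\in\Delta$ and a transition from $q$ to $q'$ that reads $h(s')$ and ticks $C$ give an edge to $(s',q',c')$. For $v\in C$ we put $c'_v=c_v+1$, where missing counts are zero. The edge is omitted if a count exceeds $B$. Its cost is $\max_{v\in C}(c'_v-b_v)$, or $-\infty$ if $C$ is empty.

Since ticks are consecutive, the stored counts are the true counts. The relaxation of $x^\rho$ is therefore the larger of $\max_v(a_v-b_v)$ and the greatest edge cost along $\rho$. Dijkstra's algorithm, with maximum in place of addition, minimizes this value over the paths to accepting vertices.

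The result is a valid solution by Thm. VI.2(b). By Thm. VII.1, some optimal vector has entries at most $B$. By Thm. VI.2(c), the graph contains a run that is at least as good. Finally, the graph has $2^{O(n)}|\Delta|B^\omega$ edges, where $B=2^{O(n)}|S|$ and $\omega\le n$. ∎

For rigid formulae all satisfying vectors are feasible, so the same algorithm also finds the best feasible relaxation.

**Theorem VII.3.** Deciding whether the optimum in Problem IV.2 is at most zero is W[1]-hard with parameter $n$, even for rigid formulae of depth one. Under the Exponential Time Hypothesis, it cannot be decided in time $f(n)(|S|+|\Delta|)^{o(\omega)}$ for any computable $f$.

*Proof.* See App. C. ∎

The running time stated in [1, Thm. VIII.3] has the form $f(n)|\Delta|$. It is therefore unattainable unless $\mathrm{FPT}=\mathrm{W}[1]$.

## VIII. Case Studies

### A. Overlapping attempts

The word $\{A\}\{A\}\{A\}\{B\}$ satisfies $[H^1A\cdot B]^{[0,3]}$, with witness $t=1$. After two letters, the automaton of [1, Alg. 8] expects $B$. It consumes the third $A$ while restarting, and then rejects the word. Our automaton waits for one letter and simulates the body on the other three. This run has three ticks, so it reports the deadline 3.

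### B. Windows that close early

The automata in [1] leave a window as soon as its body is complete. One could change the semantics accordingly, declaring $w\models[\psi]^{[a,b]}$ whenever $w_{t,t'}\models\psi$ for some $a\le t\le t'\le\min(b,|w|-1)$.

Under that semantics there is no translation theorem, even for rigid formulae. Consider

$$\big[A\cdot[B]^{[0,x]}\big]^{[0,y]}\cdot C\quad\text{on}\quad\{A\}\,\emptyset^i\{B\}\{A\}\,\emptyset^j\{B\}\{C\}.$$

The outer window must first match at the second $B$. This requires $j\le x<i$, and then any sufficiently large $y$ works. So the word satisfies some relaxation iff $j<i$, and the relaxed language is not regular, with or without feasibility.

## IX. Conclusion

With independently chosen deadlines, the relaxations of every TWTL formula form a regular language. In the worst case, its automata have $2^{\Theta(n)}$ states if nondeterministic and $2^{2^{\Theta(n)}}$ states if deterministic. Optimal plans have a length bound that is independent of the deadlines. With feasibility, two is the largest depth at which every formula has a finite automaton. We have not treated the verification and learning problems of [1], and we have extended Thm. VII.2 to feasible relaxations only for rigid formulae.

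## X. Appendices

### A. Proof of Thm. VI.5(b)

We regard a pair $(w,\beta)$ with $|w|=|\beta|\ge1$ as a word over $\Sigma\times\{0,1\}$. For $k\in\mathbb Z$, let $R^k_\psi$ consist of the pairs such that $\beta$ is the stream of $\psi\langle x\rangle$ on $w$ for some feasible $x$ with

$$\|\psi\langle x\rangle\|\le|w|-1+k.$$

These sets increase with $k$. Let $R_\psi$ be their union, and let $P^k_\psi$ consist of the pairs in $R_\psi^k$ with nonzero stream.

*Step 1: $R_\psi=R_\psi^{n(\psi)}$ for every $\psi$.* We use induction, with $N=|w|$. Holds and Boolean operators are immediate.

Consider a concatenation whose operands have sizes $n_1$ and $n_2$. If it splits $w$ into two nonempty words, the hypothesis for these words gives a time bound of at most $N-1+n_1+n_2$. Otherwise, use the hypothesis on the left and $\mu$ on the right. This gives at most $N+n_1+n_2=N-1+n(\psi)$.

A successful window has $x_v\le N-1$. The zero stream of a window is obtained with $\mu$ inside and $x_v=\max(\mu_v,N)\le N-1+n(\psi)$.

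*Step 2: recursive descriptions.* For a hold, $R^k_\psi$ is given by its monitor and the condition $|w|\ge d+1-k$. For a Boolean operator, it is obtained by combining the streams of the operands pointwise, with the same $w$ and $k$.

The set $R^k_{\psi_1\cdot\psi_2}$ consists of two kinds of pairs:

1. $(uu',0^{|u|}\beta')$, where $(u,0\cdots01)\in R_{\psi_1}^{k_1}$, $(u',\beta')\in R_{\psi_2}^{k_2}$, and $k_1+k_2=k$;
2. $(w,0^{|w|})$, where $(w,\beta)\in R_{\psi_1}^{k-1-\|\psi_2\langle\mu\rangle\|}$ for some $\beta$ with no 1 before its last position.

Finitely many pairs $(k_1,k_2)$ suffice in the first kind. By Step 1, a pair with $k_1>n_1$ is subsumed by $(n_1,k-n_1)$, and a pair with $k_2>n_2$ is subsumed by $(k-n_2,n_2)$.

For a window $v$ with body $\psi$, the set $P^k_v$ consists of the pairs

$$\big(uu'u'',\ 0^{|uu'|-1}1^{|u''|+1}\big)$$

such that $|u|\ge a_v$, $|u''|\ge-k$, and $(u',\beta')\in P_\psi^{|u|-a_v}$ for some $\beta'$ ending in 1. Indeed, the deadline is $|uu'|-1$, and feasibility at $v$ says that $\|\psi\langle x\rangle\|\le|u'|-1+(|u|-a_v)$. By Step 1, the superscript $|u|-a_v$ can be capped at $n(\psi)$.

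Suppose now that $\psi$ contains no window. Then $K=\{u:u\models\psi\}$ is regular by Prop. VI.1. The pair $(w,0^N)$ belongs to $R^k_v$ iff one of the following regular conditions holds:

- $\max(\mu_v,N)\le N-1+k$, which is the pending case;
- $w=uu''$ with $|u|>\mu_v$, $|u''|\ge-k$, and $u\notin\Sigma^{a_v}\Sigma^*K$, which is the failed case.

*Step 3: regularity.* All these descriptions preserve regularity effectively, and none uses a deadline. By induction, every $R^k_\psi$ is regular when $\psi$ has depth at most one.

It follows that every $P^k_\psi$ is regular for $\psi\in\mathcal G$. Indeed, a nonzero stream of a conjunction, a concatenation or a window is described above using only nonzero streams of its operands.

For an outermost window $v$ of a well nested formula, $R_v$ is the union of $P_v^{n(v)}$ and all pairs with zero stream, so it is regular. The descriptions for Boolean operators and concatenation also hold without superscripts. Hence $R_\phi$ is regular. Projecting its pairs with nonzero stream onto $\Sigma$ gives $\mathcal L_\infty^{\rm f}(\phi)$. ∎

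### B. Proof of Thm. VI.6

Write $[\psi]^x$ for $[\psi]^{[0,x]}$. For a finite set $I$ not containing 0, consider the formula $\Phi_I$ whose relaxations are given by

$$\begin{aligned}
\theta&=(\mathit{init}\cdot[\top]^{x_0}\cdot\neg e)\vee\bigvee_{i\in I}(p_i\cdot[\top]^{x_i}\cdot q_i),\\
\eta&=\big([\theta]^y\cdot(\top\vee H^1\top)\big)\vee[\top]^u,\\
\Phi_I&=[\mathit{init}\wedge(\eta\cdot f)]^z\cdot g.
\end{aligned}$$

It has depth three, and $\neg e$ is a literal. Put $D_i=x_i+2$. Feasibility means that $y\ge D_i$ for all $i\in I\cup\{0\}$ and that $z\ge\max(y+3,u+1)$.

*Claim.* Suppose that $\mathit{init},e,f,g$ hold in $w$ exactly at positions $0,E,E+3,E+4$ respectively, where $E\ge2$. Then $w\in\mathcal L_\infty^{\rm f}(\Phi_I)$ iff

> $(*)$ for each $i\in I$ there is $D_i\in[2,E]$ such that no position $t\le E-D_i$ has $p_i\in w_t$ and $q_i\in w_{t+D_i}$.

Suppose that a feasible relaxation is satisfied. The position of $g$ forces $z=E+3$, and so $y\le E$. The proposition $\mathit{init}$ forces the outer witness to be 0, and $f$ forces $\eta$ to match first at $E+2$. If $[\theta]^y$ were successful, $\eta$ would match at $y+1\le E+1$. Hence $\theta$ is false on every $w_{t,y}$.

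At $t=0$, the falsity of the first disjunct and $D_0\le y$ force $e\in w_{D_0}$. Thus $D_0=y=E$. The falsity of the other disjuncts is then exactly $(*)$. Conversely, given $(*)$, take $D_0=y=E$, $u=E+2$ and $z=E+3$. This proves the claim.

*Non-regularity.* Let $I$ be a singleton and drop the index. For $i,j\ge1$, consider

$$\{\mathit{init},p,q\}\{p,q\}^i\,\emptyset^j\,\{q,e\}\,\emptyset\,\emptyset\,\{f\}\{g\}.$$

Here $E=i+j+1$, and $q$ holds at $E$. So $(*)$ says that the positions $D,\dots,D+i$ fit inside the block $\emptyset^j$ for some $D$. This happens iff $j>i$. Hence the language is not regular.

*Undecidability.* We use the following undecidable tiling problem; see [13]. The input is a finite set of tiles, horizontal and vertical compatibility relations, and two distinguished tiles. The question is whether some finite rectangle with at least two rows can be tiled compatibly, with the distinguished tiles in its first and last cells.

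Add to each tile a bit that marks the end of a row, and let $I$ be the set of enriched tiles. Let $V\subseteq I^2$ require vertical compatibility and equality of the bits.

Call a sequence $\gamma_0\cdots\gamma_{\ell-1}$ a *candidate* if it has the distinguished first and last tiles and consists of at least two complete, horizontally compatible rows, possibly of different lengths. Let $W$ be the length of its first row. A candidate is a rectangular tiling iff $(\gamma_t,\gamma_{t+W})\in V$ whenever $t+W<\ell$, since equality of the bits forces all rows to have length $W$.

Encode a candidate by a word as in the claim, with $E=5\ell$. For each $\gamma\in I$:

- $p_\gamma$ holds at positions 0 and 1, and at each position $5t+3$ with $\gamma_t=\gamma$;
- $q_\gamma$ holds throughout $[0,E]$, except at $5W$, at $5W+1$, and at each position $5t+3$ with $(\gamma,\gamma_t)\in V$.

A finite transition system can generate these encodings, followed by empty letters. Runs that never finish a candidate do not produce $g$, so they satisfy no relaxation.

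Apply $(*)$ to an encoding. Position 0 shows that $q_\gamma$ is absent at $D_\gamma$, and so $D_\gamma<E$. Position 1 then shows that $q_\gamma$ is also absent at $D_\gamma+1$. The only two consecutive such positions in $[0,E]$ are $5W$ and $5W+1$. Hence $D_\gamma=5W$ for every $\gamma$. With these values, $(*)$ says exactly that the candidate is a rectangular tiling. ∎

### C. Proof of Thm. VII.3

Deciding whether a graph on $\nu$ vertices has a $k$-clique is W[1]-hard. Under the Exponential Time Hypothesis, it has no algorithm with running time $f(k)\nu^{o(k)}$ for computable $f$ [14]. Take a simple graph on $\{1,\dots,\nu\}$ without isolated vertices, with $k,\nu\ge2$.

The system $\mathcal T$ outputs one empty letter, then $k$ rows of $k$ cells, and then empty letters forever. Each cell lasts $\nu$ steps. At the start of row $i$, the system chooses a vertex $u_i$ and stores it for that row. In cell $(i,j)$, it chooses a vertex $u_{ij}$ that equals $u_i$ if $i=j$ and is adjacent to $u_i$ otherwise. It outputs $p_{ij}$ at step $u_{ij}$ of the cell and $q_{ij}$ at step $\nu+1-u_{ij}$. The system has $O(k^2\nu^3)$ states.

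For each column $j$, take the formula

$$[\top]^{[0,k\nu]}\cdot p_{1j}\cdot[\top]^{[0,k\nu-2]}\cdot p_{2j}\cdots[\top]^{[0,k\nu-2]}\cdot p_{kj},$$

and the same formula with $q$ in place of $p$. Let $\phi$ be the conjunction of these $2k$ formulae. It is rigid and has depth one, size $O(k^2)$ and overlap $2k$.

Each proposition occurs exactly once in a run, so the run determines the only vector $x$ that it can meet. The first window of each conjunct is always within its deadline. The distance from $p_{ij}$ to $p_{i+1,j}$ is $k\nu+u_{i+1,j}-u_{ij}\ge2$, and the window between them must have deadline two less than this distance. Its relaxation is therefore $u_{i+1,j}-u_{ij}$. The corresponding window for $q$ has relaxation $u_{ij}-u_{i+1,j}$.

Thus the temporal relaxation is at most zero iff every column is constant, that is, iff $u_{ij}=u_{jj}=u_j$ for all $i$ and $j$. Such a run exists iff the graph has a $k$-clique. Both lower bounds follow. ∎
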